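# An Approximation Scheme for Submodular Programs with Small Integral Slack

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study the minimization of an arbitrary rational-valued submodular function $f_0$ on a distributive lattice under constraints $f_i(A)\le\min f_i+k_i$, where the $f_i$ are integer-valued submodular functions. All functions are given by value oracles. Put $k=\sum k_i$. We give a randomized algorithm which, with probability at least $2/3$ on a feasible instance, satisfies every constraint exactly and approximates the optimal value of $f_0-\min f_0$ within a factor $1+\varepsilon$. Its running time is $2^{\mathrm{poly}(k/\varepsilon)}$ times a polynomial of fixed degree in the input size. It rests on a separation theorem in which a random sublattice plays the part of a separating hyperplane. Oracle lower bounds show that the time cannot be made polynomial in either $k$ or $1/\varepsilon$.

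## 1. Introduction

Let $\mathcal D$ be a family of subsets of an $n$-element set $E$, closed under union and intersection. Let $f_0,f_1,\dots,f_m$ be submodular on $\mathcal D$, that is,

$$f_i(X)+f_i(Y)\ge f_i(X\cup Y)+f_i(X\cap Y)\qquad(X,Y\in\mathcal D),$$

and let $\alpha_i$ be the minimum of $f_i$. We consider the problem

$$\text{(P)}\qquad\text{minimize } f_0(A)\quad\text{subject to } A\in\mathcal D,\quad f_i(A)\le\alpha_i+k_i\quad(i=1,\dots,m).$$

We call $k=k_1+\dots+k_m$ the *slack* and denote the optimal value by OPT.

Fujishige [4] gave a Karush–Kuhn–Tucker theory and an algorithm for slack zero, where the feasible sets form a lattice. He also introduced OPT, as a function of the $k_i$, under the name of the perturbation function. His duality determines only the supporting hyperplanes of this function. With positive slack the feasible sets need not form a lattice, and there is a duality gap. For unrestricted slack, Svitkina and Fleischer [15] showed that one cardinality constraint already excludes a ratio $o(\sqrt{n/\log n})$ with polynomially many evaluations.

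The closest positive results concern graphs. Kratsch et al. [10] find a directed cut obeying several budgets on numbers of arcs, in fixed-parameter time. Kakimura and Schlotter [8] use this to find a set within small Hamming distance of a minimizer of each of several submodular functions. The flow augmentation of Kim et al. [9] finds a lightest cut with at most $k$ arcs. In these cut problems every arc that contributes to the objective is counted in the parameter.

In the oracle model, Oum and Sokołowski [13] describe all sets of value $k$ of a connectivity function in time $n^{O(k)}$, and Mizutani [12] finds the $k$-th smallest value of a submodular function for fixed $k$. Huynh et al. [7] give a fixed-parameter algorithm for multiway partition of connectivity functions.

We shall prove that if $f_1,\dots,f_m$ are integer-valued and (P) is feasible, then a randomized algorithm finds a feasible set $B$ with

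$$f_0(B)-\alpha_0\le(1+\varepsilon)(\mathrm{OPT}-\alpha_0)\tag{1.1}$$

in time $2^{\mathrm{poly}(k/\varepsilon)}$ times a fixed polynomial (Theorem 5.1). The objective may be any rational-valued submodular function, and its magnitude is not a parameter. We know of no earlier scheme of this generality.

From [9] we take the idea of adding constraints that destroy the current minimizers while sparing an unknown optimum. If the objective is a cut function, such constraints can be read off a random path of a maximum flow. A general submodular function has no flow paths, and most of the work goes into replacing them. Section 3 uses a suitably chosen subgradient to pass to variables with three values. Section 4 builds the constraints from these variables, and Section 5 applies them to (P).

## 2. Preliminaries

After adding two dummy elements $s,t$ to $E$, we may assume that all sets under consideration contain $s$ and avoid $t$. A *lattice* is a family of such sets closed under union and intersection.

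A set $X$ *cuts* a pair $(u,v)$ if $u\in X$ and $v\notin X$. It *reverses* $(u,v)$ if $u\notin X$ and $v\in X$. An *implication* of a lattice is a pair that none of its members cuts.

**Proposition 2.1** [1]: A nonempty lattice consists of exactly those sets that cut none of its implications.

Lattices are given by lists of implications. The *input size* comprises $n$, $m$ and the bit lengths of the numbers and function values involved. Algorithms may draw from rational probability distributions. Logarithms are binary.

**Proposition 2.2** [11]: Given $\xi_X\ge0$ $(X\in\mathcal D)$, put $\pi(v)=\sum\{\xi_X\mid v\notin X\}$ and $X_\theta=\{v\mid\pi(v)\le\theta\}$. Then $X_\theta\in\mathcal D$ for $0\le\theta<\pi(t)$, and every submodular $h$ on $\mathcal D$ satisfies

$$\int_0^{\pi(t)}h(X_\theta)\,d\theta\le\sum_X\xi_Xh(X).$$

**Proposition 2.3** [5]: A submodular function on a lattice can be minimized in polynomial time. Its minimizers form a lattice, whose implications can be found in polynomial time. If a linear program has an optimum and its constraints can be separated in polynomial time, then optimal primal and dual solutions can be found in polynomial time.

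We also use two elementary facts. Minimizing over some of the variables preserves submodularity. If $h\ge0$ is submodular, then

$$\max\{h(X\cup Y),\,h(X\cap Y)\}\le h(X)+h(Y).\tag{2.1}$$

The *depth* of a set $A$ with respect to a nonempty lattice $\mathcal L$ is the greatest length $d$ of a sequence $(u_1,v_1),\dots,(u_d,v_d)$ of implications of $\mathcal L$ such that $A$ cuts each of them and no $(u_i,v_j)$ with $i<j$ is an implication of $\mathcal L$.

**Lemma 2.4**: Let $\mathcal L$ be the lattice of minimizers of a submodular function $g$ on $\mathcal D$, and let $A\in\mathcal D$ have depth $d$. Then $g$ takes at least $d+1$ distinct values not exceeding $g(A)$. In particular, $d\le g(A)-\min g$ if $g$ is integer-valued.

(Proof) Put $\tau_0=\min g$ and, for $1\le j\le d$,

$$\tau_j=\min\{g(X)\mid X\in\mathcal D,\ \{u_1,\dots,u_j\}\subseteq X\subseteq A\}\le g(A).$$

A set attaining $\tau_1$ cuts $(u_1,v_1)$, so $\tau_1>\tau_0$.

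Let $j\ge2$ and let $X$ attain $\tau_j$. For each $i<j$ some member of $\mathcal L$ cuts $(u_i,v_j)$. Let $Y\in\mathcal L$ be the union of these members. Then $X\cup Y$ cuts $(u_j,v_j)$, whence $g(X\cup Y)>g(Y)$. Submodularity gives $\tau_{j-1}\le g(X\cap Y)<g(X)=\tau_j$. Q.E.D.

## 3. Subgradients and a Reduction to Three-Valued Variables

In this section and the next we fix a nonempty lattice $\mathcal L\subseteq\mathcal D$, an integer $d\ge1$, a rational $\varepsilon\in(0,1]$, and a rational-valued submodular function $f$ with

$$f\ge0\ \text{ on }\mathcal D,\qquad f\ge1\ \text{ on }\mathcal L.$$

A *target* is a set $A\in\mathcal D$ with $f(A)\le1-\varepsilon$ and depth at most $d$ with respect to $\mathcal L$. We seek a random lattice that misses $\mathcal L$ and has a good chance of containing any given target. Implications are those of $\mathcal L$ throughout.

For nonnegative weights $y$ on the implications, define the submodular function

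$$G_y(X)=f(X)-1+\sum_{(u,v)}y(u,v)\bigl(\chi_X(u)-\chi_X(v)\bigr),$$

where $\chi_X$ is the characteristic vector of $X$. Part (a) below is a form of the subgradient optimality condition in [4, Theorem 5.4]. Parts (b) and (c) come from choosing the cheapest certificate, which is a submodular flow problem in the sense of [3].

**Lemma 3.1**: In polynomial time one can find $y\ge0$ and an integer function $\ell$ on $E$, with $0\le\ell\le\ell(t)$, such that

(a) $G_y\ge0$ on $\mathcal D$;

(b) $\ell(v)\le\ell(u)+1$ for each implication $(u,v)$, with equality if $y(u,v)>0$;

(c) for each integer $j$ with $0\le j<\ell(t)$, the set $C_j=\{v\mid\ell(v)\le j\}$ lies in $\mathcal D$ and $G_y(C_j)=0$.

(Proof) Consider the linear program of minimizing $\sum y(u,v)$ subject to $y\ge0$ and (a). In the notation of Proposition 2.2, its dual maximizes $\sum\xi_X(1-f(X))$ subject to $\xi\ge0$ and $\pi(v)-\pi(u)\le1$ for all implications.

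Suppose the primal were infeasible. Farkas' lemma would give $\xi\ge0$ with $\sum\xi_X(1-f(X))>0$ and $\pi(v)\le\pi(u)$ for all implications. All $X_\theta$ would then lie in $\mathcal L$. Proposition 2.2 would give $\sum\xi_Xf(X)\ge\pi(t)=\sum\xi_X$, a contradiction.

Hence optimal $y$ and $\xi$ exist, and Proposition 2.3 computes them. By complementary slackness, $\sum\xi_XG_y(X)=0$, and $\pi(v)=\pi(u)+1$ whenever $y(u,v)>0$. The map $\theta\mapsto X_\theta$ is a right-continuous step function. So Proposition 2.2 and (a) give $G_y(X_\theta)=0$ for all $0\le\theta<\pi(t)$. Take $\ell=\lceil\pi\rceil$. Q.E.D.

We call the implications of positive weight *arcs*. The arcs $(u,v)$ with $\ell(u)=j$ form the *layer* $\mathcal A_j$. The set $C_j$ cuts exactly the arcs of $\mathcal A_j$ and reverses no arc. Thus each nonempty layer satisfies

$$f(C_j)+y(\mathcal A_j)=1,\qquad\text{and so}\qquad y(\mathcal A_j)\le1.\tag{3.1}$$

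Given a target $A$, call layer $j$ *bad* if $A$ cuts an implication $(u,v)$, not necessarily an arc, with $\ell(u)=j$ and $\ell(v)=j+1$. Call the other layers *good*.

**Lemma 3.2**: At most $d$ layers are bad, and the arcs reversed by $A$ have total weight at most $d$.

(Proof) Choose one witnessing implication for each bad layer and list them by increasing $j$. By Lemma 3.1(b), the list has the property in the definition of depth. This proves the first claim.

By (3.1), the arcs cut by $A$ now weigh at most $d$. Since $G_y(A)\ge0$ and $f(A)\le1$, the reversed arcs weigh no more than the cut ones. Q.E.D.

Put

$$K=\lceil8d^2/\varepsilon\rceil,\qquad Q=Kd,\qquad\gamma=\varepsilon/4,\qquad\omega=\gamma/Q.$$

In each nonempty layer make $K$ independent draws. A draw returns each arc $c$ of the layer with probability $y(c)/2$, and is otherwise blank. The nonblank draws are called *samples*. Sample $e$ carries an arc $(u_e,v_e)$.

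For arcs or samples in a common layer, write $(u,v)\triangleright(u',v')$ if $(u,v')$ is an implication. An arc $c$ is *anchored* if its layer has samples $e_1,\dots,e_r$ $(r\ge1)$ with

$$c\triangleright e_1\triangleright\dots\triangleright e_r\triangleright c.\tag{3.2}$$

For each anchored arc fix one such cycle, and *assign* the arc to its $e_1$. Let $w_e\le1$ be the total weight assigned to sample $e$.

The samples with $w_e\ge\omega$ are called *probes*. Number them $1,\dots,N$ in nondecreasing order of layer. Note that $N\le Kn$. An arc not assigned to a probe is *free*.

For $z\in\{0,1,2\}^N$, with square brackets denoting truth values, define

$$\varphi(z)=\min_{X\in\mathcal D}\Bigl\{f(X)+y(\text{free arcs cut by }X)+\sum_{e=1}^N\ \sum_{(u,v)\text{ assigned to }e}y(u,v)\bigl([u\in X,\ z_e=0]+[z_e=2,\ v\notin X]\bigr)\Bigr\},\tag{3.3}$$

$$W(z)=\sum\{w_e\mid z_e=1\},\qquad\Gamma(z)=\varphi(z)+W(z)-1.$$

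We order vectors componentwise, with lattice operations $\vee$ and $\wedge$. A *step vector* is one of the form $(2,\dots,2,x,0,\dots,0)$ with $x\in\{0,1,2\}$.

**Lemma 3.3**: The functions $\varphi$ and $\Gamma$ are submodular and nonnegative, and $\Gamma$ vanishes on step vectors. Both can be minimized in polynomial time subject to upper and lower bounds on the coordinates.

(Proof) Represent $z_e$ by two additional elements, standing for "$z_e\ge1$" and "$z_e=2$". Each term added to $f$ in (3.3) is then the cut function of one weighted pair, and $W$ is modular. This gives submodularity and the algorithmic claim. Clearly $\varphi\ge0$.

An arc cut by $X$ is paid for in (3.3) unless it is assigned to a probe with $z_e=1$. So the expression in braces plus $W(z)$ is at least

$$f(X)+y(\text{arcs cut by }X)\ge1+G_y(X)\ge1.$$

Thus $\Gamma\ge0$.

Finally, let $z$ be a step vector whose entry $x$ belongs to layer $j$, and take $X=C_j$. Arcs of other layers cost nothing. Those of layer $j$ cost $y(\mathcal A_j)-W(z)$ in all. By (3.1), $\Gamma(z)\le0$. Q.E.D.

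**Lemma 3.4**: For a target $A$, define $a\in\{0,1,2\}^N$ by $a_e=|A\cap\{u_e,v_e\}|$. With probability at least $4^{-Q}/2$, the set $A$ reverses no probe, and

$$|\{e\mid a_e=1\}|\le Q,\qquad\varphi(a)\le1-\gamma.\tag{3.4}$$

(Proof) Let $\Omega$ be the event that $A$ reverses no sample and cuts every sample in a bad layer.

A draw in a bad layer complies with $\Omega$ with probability at least $1/2$, since blanks comply. In a good layer whose reversed arcs weigh $\beta\le1$, a draw complies with probability $1-\beta/2\ge2^{-\beta}$. By Lemma 3.2, $\Pr(\Omega)\ge4^{-Kd}$. We condition on $\Omega$.

In a bad layer the draws are still independent and identically distributed. Each returns a cut arc $c$ with probability at least $y(c)/2$, and returns no uncut arc. We use a leave-one-out argument. Add a $(K+1)$-st draw with the same distribution, and call a nonblank draw *isolated* if it lies on no $\triangleright$-cycle with other draws.

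The isolated draws induce an acyclic relation, apart from loops. They can therefore be listed so that no earlier one stands in the relation $\triangleright$ to a later one. As $A$ has depth at most $d$, at most $d$ draws are isolated. By symmetry, the added draw is isolated with probability at most $d/(K+1)$.

The added draw is isolated whenever it returns an arc not anchored by the first $K$ draws. Hence the unanchored cut arcs of the layer have expected weight at most $2d/(K+1)$. The sum over bad layers is at most $\varepsilon/4$. By Markov's inequality, with conditional probability at least $1/2$ all unanchored cut arcs together weigh at most $\varepsilon/2$. Assume that this happens.

The bad layers contain at most $Q$ samples, and $a_e=1$ occurs only there. Those of these samples that are not probes have assigned weight at most $Q\omega=\varepsilon/4$. So the free arcs cut by $A$ weigh at most $3\varepsilon/4$.

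It remains to check that the double sum in (3.3) vanishes for $X=A$ and $z=a$. In a bad layer this holds because $a_e=1$. Consider an arc $c=(u,v)$ in a good layer, with cycle (3.2). Here $A$ cuts none of the implications expressed by (3.2), and reverses no sample. Thus $u\in A$ gives $v_{e_1}\in A$, and then $u_{e_1}\in A$, so $a_{e_1}=2$. Continuing around the cycle, $a_{e_1}=2$ gives $v\in A$. Both brackets are therefore zero, and

$$\varphi(a)\le f(A)+3\varepsilon/4\le1-\gamma.$$

Q.E.D.

## 4. A Separation Theorem

Fix the probes, with $N\ge1$, and an unknown vector $a$ satisfying (3.4). We shall produce a random list of probes along which $a$ may be hoped to read $2,\dots,2,1,0,\dots,0$.

Define the *gain* of $z$ to be $1-\varphi(z)$. Since $\Gamma\ge0$, a vector with no entry 1 has gain at most zero.

For an interval $I$ of $\{1,\dots,N\}$, let $z[I]$ equal 2 to the left of $I$, $z$ on $I$, and 0 to the right of $I$. Suppose an interval $J$ immediately follows $I$. Let $z^\circ$ be the step vector that is 2 up to the end of $I$ and 0 afterwards. Then

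$$z[I\cup J]\wedge z^\circ=z[I],\qquad z[I\cup J]\vee z^\circ=z[J].$$

As $\Gamma(z^\circ)=0$ and $\varphi(z^\circ)=1$, submodularity gives

$$\Gamma(z[I])+\Gamma(z[J])\le\Gamma(z[I\cup J]),\tag{4.1}$$

$$\operatorname{gain}z[I]+\operatorname{gain}z[J]\ge\operatorname{gain}z[I\cup J].\tag{4.2}$$

Put

$$p=\lceil2/\omega\rceil,\qquad q=9Qp^3,\qquad\eta=\gamma/(4q^2).$$

Write $e\prec e'$ if $e<e'$ and $\Gamma(z)\ge1/p^2$ for every $z$ with $z_e\le1\le z_{e'}$.

**Lemma 4.1**: The relation $\prec$ is a partial order, and the probes can be partitioned in polynomial time into at most $p$ chains.

(Proof) Let $e\prec e'\prec e''$ and $z_e\le1\le z_{e''}$. Either $z_{e'}\ge1$ or $z_{e'}\le1$, and in both cases $\Gamma(z)\ge1/p^2$. This proves transitivity.

Suppose $S$ is an antichain of size $p$. For all $e,e'\in S$ there is a vector $z^{ee'}$ with

$$z^{ee'}_e\ge1\ge z^{ee'}_{e'},\qquad\Gamma(z^{ee'})<1/p^2.$$

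For $e\le e'$ a step vector will do, and for $e>e'$ we use incomparability. The vector $z=\bigvee_{e\in S}\bigwedge_{e'\in S}z^{ee'}$ equals 1 throughout $S$. By (2.1), $\Gamma(z)<1$. But $\Gamma(z)\ge W(z)-1\ge p\omega-1\ge1$.

So there is no such antichain, and Dilworth's theorem [2] gives the partition. It can be computed by bipartite matching. Q.E.D.

Fix such a partition, and call its chains *tracks*. Say that a probe $e$ is *marked* if $a_e=1$, or if $a$ takes a different value at the next probe on the track of $e$. On an interval without marks, $a$ is constant along each track, with value 0 or 2.

**Lemma 4.2**: There are at least one and at most $q$ marks.

(Proof) Since $a$ has positive gain, it has an entry 1. Moreover, $\Gamma(a)\le W(a)\le Q$.

Call a pair $e<e'$ of consecutive probes on a track a *rise* if $a_e<a_{e'}$. In that case $a_e\le1\le a_{e'}$, so $\Gamma(a[I])\ge1/p^2$ for $I=\{e,\dots,e'\}$. Taking every second rise on a track gives disjoint intervals. By (4.1) and $\Gamma\ge0$, a track has at most $2Qp^2$ rises.

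At most two decreases occur without an intervening rise. Thus $a$ changes at most $6Qp^2+2\le8Qp^2$ times on each track. There are at most $8Qp^3+Q\le q$ marks. Q.E.D.

Few changes are not enough for our purpose. An entry 1 may lie in a short stretch surrounded by long runs of zeros, where we could not locate it. The next lemma shows that, outside a few computable places, such a stretch contributes little gain. Its counting argument is in the spirit of the anti-isolation lemma for graph cuts (see [14]).

A *pattern* assigns 0 or 2 to each track, and is also regarded as a vector in $\{0,2\}^N$. Fix an interval $I$ and patterns $\sigma,\rho$. For a subinterval $J\subseteq I$ and $x\in\{0,1,2\}^N$, define $\langle x\rangle_J$ as follows.

| Position | left of $I$ | in $I$, left of $J$ | in $J$ | in $I$, right of $J$ | right of $I$ |
|---|---|---|---|---|---|
| Value | $2$ | $\sigma$ | $x$ | $\rho$ | $0$ |

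The function $\psi_J(x)=\varphi(\langle x\rangle_J)$ is submodular. Call $J$ *exceptional* for $(I,\sigma,\rho)$ if $\min\psi_J\le1$ and at least one of the following holds:

$$\psi_J(x)<\psi_J(\sigma\vee\rho)-\eta\quad\text{for some }x\ge\sigma\vee\rho,\tag{4.3}$$

$$\psi_J(x)<\psi_J(\sigma\wedge\rho)-\eta\quad\text{for some }x\le\sigma\wedge\rho.\tag{4.4}$$

By Lemma 3.3, this can be tested in polynomial time.

**Lemma 4.3**:

(a) A family of disjoint exceptional subintervals of $I$ has at most $4+4/\eta$ members.

(b) If $J$ is not exceptional and $\psi_J(x)\le1$, then the vector $x'=(x\wedge(\sigma\vee\rho))\vee(\sigma\wedge\rho)$ satisfies $\psi_J(x')\le\psi_J(x)+2\eta$.

(Proof) (a) Let $J_1,\dots,J_r$, from left to right, be disjoint exceptional intervals satisfying (4.3), with $r\ge3$. Choose vectors $\langle x^1\rangle_{J_1}$ and $\langle x^r\rangle_{J_r}$ on which $\varphi\le1$, and let $b^1$ be their join. By (2.1), $\varphi(b^1)\le2$. For $1<i<r$ we have $b^1\ge\langle\sigma\vee\rho\rangle_{J_i}$, with equality on $J_i$.

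For $i=2,\dots,r-1$, let $x^i$ witness (4.3) for $J_i$, and put $b^i=b^{i-1}\vee\langle x^i\rangle_{J_i}$. The vectors joined in earlier steps equal $\rho$ on $J_i$. Hence $b^{i-1}$ still equals $\sigma\vee\rho$ there, and

$$b^{i-1}\wedge\langle x^i\rangle_{J_i}=\langle\sigma\vee\rho\rangle_{J_i}.$$

Submodularity yields $\varphi(b^i)<\varphi(b^{i-1})-\eta$. Since $\varphi\ge0$, we get $r\le2+2/\eta$. Interchanging joins and meets gives the same bound for (4.4).

(b) Neither (4.3) nor (4.4) holds. With $\bar x=x\wedge(\sigma\vee\rho)$, we have

$$\psi_J(\bar x)\le\psi_J(x)+\psi_J(\sigma\vee\rho)-\psi_J(x\vee\sigma\vee\rho)\le\psi_J(x)+\eta,$$

$$\psi_J(x')\le\psi_J(\bar x)+\psi_J(\sigma\wedge\rho)-\psi_J(\bar x\wedge\sigma\wedge\rho)\le\psi_J(\bar x)+\eta.$$

Q.E.D.

The vector $x'$ agrees with $x$ on the tracks where $\sigma$ and $\rho$ differ. On the other tracks it takes their common value.

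Let $H=\lceil\log N\rceil$.

**Lemma 4.4**: There is a randomized algorithm, independent of $a$ and polynomial in the input size, $d$ and $1/\varepsilon$, that outputs a list of probes with the following property. With probability at least

$$\Bigl(pq\,\bigl(2(H+1)\,4^p\,(5+4/\eta)\bigr)^q\Bigr)^{-1},\tag{4.5}$$

the values of $a$ along the list are $2,\dots,2,1,0,\dots,0$, where either run may be empty.

(Proof) For $0\le h\le H$, divide $\{1,\dots,N\}$ from the left into intervals of length $2^{H-h}$, the last possibly shorter. Call these the *windows* of *generation* $h$. They are the nodes of a tree in which each node has at most two children. Its leaves are the singletons of generation $H$.

*Step 1: a descent guided by $a$.* We construct windows $I_i$, decreasing sets $S_i$ of tracks, and vectors $b_i=b_i[I_i]$ such that

(i) on $I_i$, the vector $b_i$ agrees with $a$ along the tracks in $S_i$, and is constantly 0 or constantly 2 along each other track;

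(ii) $I_i$ contains $m_i\ge1$ marks, and $\operatorname{gain}b_i\ge m_i\bigl(\gamma/q-2\eta(i-1)\bigr)$.

The numbers $m_i$ will decrease strictly, so there are at most $q$ stages. All our lower bounds on gains are then positive, because $\gamma/q-2\eta q=\gamma/(2q)$. We start with the root window, all tracks, and $b_1=a$.

At stage $i$, let $J_i$ be the window of greatest generation that contains all marks of $I_i$. It is $I_i$ or a descendant of $I_i$. The parts of $I_i$ on either side of $J_i$ have no marks. By (i), there are patterns $\sigma_i,\rho_i$ that agree with $b_i$ on the left and the right part, respectively. Thus $b_i=\langle b_i\rangle_{J_i}$ relative to $(I_i,\sigma_i,\rho_i)$.

If $J_i$ is exceptional, put $b'=b_i$ and $S_{i+1}=S_i$. Otherwise apply Lemma 4.3(b) to $x=b_i$, put $b'=\langle x'\rangle_{J_i}$, and let

$$S_{i+1}=\{T\in S_i\mid\sigma_i(T)\ne\rho_i(T)\}.$$

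In either case $b'$ and $S_{i+1}$ satisfy (i) on $J_i$. Also $b'$ has no entry 1 outside $J_i$. By (4.2),

$$\operatorname{gain}b'[J_i]\ge\operatorname{gain}b'\ge\operatorname{gain}b_i-2\eta\ge m_i(\gamma/q-2\eta i).$$

Suppose $J_i$ is not a leaf. Then it has two children, each containing a mark. By (4.2), for one child $I_{i+1}$ the vector $b_{i+1}=b'[I_{i+1}]$ has gain at least $\gamma/q-2\eta i$ per mark of that child. This restores (i) and (ii), with $m_{i+1}<m_i$.

The descent ends at a stage $r\le q$ with a leaf $J_r=\{e^*\}$. Since the gain is positive, $b'_{e^*}=1$. By (i), the track $T$ of $e^*$ lies in $S_{r+1}$, and $a_{e^*}=1$.

*Step 2: a short record of the descent.* Record $r$ and $T$. For each stage $i$, also record:

- the generation $h_i$ of $J_i$, and the patterns $\sigma_i,\rho_i$;
- a number $\nu_i$, equal to 0 if $J_i$ is not exceptional, and otherwise equal to the rank of $J_i$, from the left, among the exceptional windows of generation $h_i$ in $I_i$;
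- if $i<r$, whether $I_{i+1}$ is the left or the right child of $J_i$.

By Lemma 4.3(a), $\nu_i\le4+4/\eta$. The algorithm guesses these entries uniformly, and obtains the correct record with probability at least (4.5). It returns the empty list unless $h_1<\dots<h_r=H$.

*Step 3: decoding a record.* Apply the following procedure to $i=1$ and the root window.

Given $(i,I)$, consider the windows of generation $h_i$ in $I$.

- If $\nu_i>0$, keep only the $\nu_i$-th one that is exceptional for $(I,\sigma_i,\rho_i)$, if it exists.
- If $\nu_i=0$, keep all of them. Order them from left to right if $\sigma_i(T)=2$, and from right to left otherwise.

Process the kept windows $J$ in order. If $i<r$, call the procedure for $i+1$ and the recorded child of $J$, if that child exists. If $i=r$, append the probe in $J$ to the list, provided that it lies on $T$.

The windows visited at any one stage are disjoint, so the time is polynomial.

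With the correct record, $e^*$ is listed. Let $e$ be another listed probe, and let $i$ be the first stage at which its kept window differs from $J_i$. Then $e\in I_i\setminus J_i$. Two windows were kept in $I_i$, so $\nu_i=0$. Since $T\in S_{i+1}$, it follows that $\sigma_i(T)\ne\rho_i(T)$.

By (i), $a_e$ equals $\sigma_i(T)$ if $e$ is to the left of $J_i$, and $\rho_i(T)$ if it is to the right. By the choice of order, $a_e=2$ when $e$ is listed before $e^*$, and $a_e=0$ when it is listed after $e^*$. Q.E.D.

**Theorem 4.5**: Let $\mathcal L\subseteq\mathcal D$ be nonempty lattices, and let $f$ be a nonnegative rational-valued submodular function on $\mathcal D$ with $f\ge1$ on $\mathcal L$. Given an integer $d\ge1$ and a rational $\varepsilon\in(0,1]$, a randomized algorithm, polynomial in the input size, $d$ and $1/\varepsilon$, produces a possibly empty lattice $\mathcal D'\subseteq\mathcal D$ such that

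(a) $\mathcal D'\cap\mathcal L=\emptyset$ in every run;

(b) each $A\in\mathcal D$ with $f(A)\le1-\varepsilon$ and depth at most $d$ with respect to $\mathcal L$ lies in $\mathcal D'$ with probability at least $(2\log n)^{-(2d/\varepsilon)^{O(1)}}$.

(Proof) Construct the probes, and let $e_1,\dots,e_M$ be the list from Lemma 4.4. If $N=0$, take the empty list. Let $\mathcal D'$ consist of the members of $\mathcal D$ that cut none of

$$(s,u_{e_1}),\ (v_{e_1},u_{e_2}),\ \dots,\ (v_{e_{M-1}},u_{e_M}),\ (v_{e_M},t).\tag{4.6}$$

For the empty list put $\mathcal D'=\emptyset$.

Together with the implications $(u_{e_i},v_{e_i})$, the pairs (4.6) form a walk from $s$ to $t$. Every member of $\mathcal L$ cuts some pair of this walk, and hence one of (4.6). This proves (a).

Suppose that the events of Lemmas 3.4 and 4.4 occur for $A$, and that $a_{e_j}=1$. Since $A$ reverses no probe, we have $u_{e_i}\in A$ for $i\le j$ and $v_{e_i}\notin A$ for $i\ge j$. So $A$ cuts none of (4.6).

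The numbers $K,Q,p,q,1/\eta$ are polynomial in $d/\varepsilon$, and $H\le\log(Kn)+1$. Multiplying $4^{-Q}/2$ by (4.5) proves (b). Q.E.D.

## 5. Submodular Programs

### 5.1 An Approximation Scheme

**Theorem 5.1**: In problem (P), let $f_0$ be rational-valued, let $f_1,\dots,f_m$ be integer-valued, and let the $k_i$ be nonnegative integers with sum $k$. For rational $\varepsilon\in(0,1]$, there is a randomized algorithm whose running time, including oracle calls, is $2^{((k+2)/\varepsilon)^{O(1)}}$ times a polynomial of absolute degree in the input size. Every set that it returns is feasible. If (P) is feasible, then with probability at least $2/3$ it returns a set $B$ satisfying (1.1).

(Proof) Put $g_i=f_i-\alpha_i\ge0$ for $0\le i\le m$. A constraint with $k_i=0$ defines a lattice. We absorb all such constraints into $\mathcal D$, without changing the $g_i$. If $k=0$, one minimization now solves (P). So assume $1\le m\le k$, and put $g=g_1+\dots+g_m$.

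A *trial* starts with $\mathcal C=\mathcal D$ and repeats the following round. Theorem 4.5 is always applied within $\mathcal C$, with depth bound $k(k+1)$ and accuracy $\varepsilon'=\min\{\varepsilon/2,\,1/(k+1)\}$.

*Step 1.* Stop if $\mathcal C$ is empty or if $\lambda=\min_{\mathcal C}g$ exceeds $k$. Otherwise let $\mathcal L$ be the lattice of minimizers of $g$ on $\mathcal C$, and compute

$$\mu_i=\max_{\mathcal L}g_i=\lambda-\min_{\mathcal L}(g-g_i)\qquad(i=1,\dots,m).$$

*Step 2.* If $\mu_i>k_i$ for some $i$, apply Theorem 4.5 to $\mathcal L_i=\{X\in\mathcal L\mid g_i(X)=\mu_i\}$ and $f=g_i/\mu_i$. Replace $\mathcal C$ by the output, and end the round.

*Step 3.* Otherwise every member of $\mathcal L$ is feasible. Record a minimizer $B$ of $g_0$ on $\mathcal L$. Stop if $g_0(B)=0$. If not, apply Theorem 4.5 to $\mathcal L$ and $f=g_0/g_0(B)$, and replace $\mathcal C$ by the output.

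We first bound the number of rounds. By Theorem 4.5(a), Step 3 increases $\lambda$ or ends the trial. If Step 2 does neither, it shrinks $\mathcal L$ and strictly decreases $\sum\mu_i$, an integer between 0 and $k^2$. Thus a trial has $O(k^3)$ rounds.

Now fix an optimal solution $A$. Suppose that $A\in\mathcal C$ and that no set satisfying (1.1) has been recorded. Since $g(A)\le k$, the trial does not stop at Step 1.

If Step 2 applies, consider the nonnegative integer-valued submodular function

$$\tilde g=kg+(g-g_i).$$

On $\mathcal L$ it equals $(k+1)\lambda-g_i$. On $\mathcal C\setminus\mathcal L$ it is at least $k(\lambda+1)\ge(k+1)\lambda$. As $\mu_i\ge1$, its minimizers are exactly the members of $\mathcal L_i$. In particular, $\mathcal L_i$ is a lattice.

By Lemma 2.4, the depth of $A$ with respect to $\mathcal L_i$ is at most $\tilde g(A)\le k(k+1)$. Moreover,

$$g_i(A)/\mu_i\le k_i/(k_i+1)\le1-\varepsilon'.$$

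So Theorem 4.5(b) applies to $A$.

If Step 3 applies, either $B$ satisfies (1.1), or

$$g_0(A)/g_0(B)<1/(1+\varepsilon)\le1-\varepsilon'.$$

The depth of $A$ with respect to $\mathcal L$ is at most $k$. So in the second case Theorem 4.5(b) again applies.

Consequently a trial records a set satisfying (1.1) unless $A$ is lost in one of $O(k^3)$ calls to which Theorem 4.5(b) applies. It therefore succeeds with probability at least $(2\log n)^{-R}$, for an integer $R=((k+2)/\varepsilon)^{O(1)}$.

Run $\lceil2(2\log n)^R\rceil$ independent trials and return the best recorded set, if there is one. The failure probability is at most $e^{-2}$. Finally, $(\ln n)^R\le R!\,n$, so the number of trials is at most $2^{O(R\log R)}n$. Q.E.D.

The minimization in Step 3 is a program of slack zero. Thus the theorem reduces (P), up to the stated error, to programs of the kind solved in [4]. If $f_0\ge0$, then (1.1) implies $f_0(B)\le(1+\varepsilon)\mathrm{OPT}$.

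For one constraint, integrality can be replaced by a bound on the number of values.

**Theorem 5.2**: Let $m=1$, and let $f_0,f_1$ and $k_1\ge0$ be rational. Suppose that an integer $\kappa\ge1$ is given such that $f_1$ takes at most $\kappa$ distinct values on feasible sets. Then the conclusion of Theorem 5.1 holds with $\kappa$ in place of $k$.

(Proof) Use the same trials, with depth bound $\kappa$ and accuracy $\varepsilon/2$, stopping when $\lambda>k_1$. Step 2 never applies. Step 3 is executed at most $\kappa$ times, and Lemma 2.4 supplies the depth bound. Q.E.D.

### 5.2 Exact Solution and Lower Bounds

For comparison, we note the elementary exact method. Describing a set of small value by a few elements on each side is also the basis of the encoding in [13].

**Proposition 5.3**: Under the assumptions of Theorem 5.1, problem (P) can be solved exactly in time $n^{2k}$ times a polynomial in the input size.

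(Proof) Let $A$ be optimal. If $A$ does not minimize some $g_i$ $(i\ge1)$ on the current lattice, then it cuts an implication $(u,v)$ of the minimizers of $g_i$. Requiring $u\in X$ and $v\notin X$ keeps $A$ and increases $\min g_i$.

After at most $k$ such steps, $A$ minimizes every $g_i$ with $i\ge1$. The minimizers of $g$ then include $A$, and all of them are feasible. So it suffices to try every list of at most $k$ pairs, minimize $f_0$ over the resulting minimizers of $g$, and keep the best feasible set. Q.E.D.

The following bounds use the familiar device of a hidden set in a matroid. Part (b) is a variant of the construction in [15].

**Proposition 5.4**: Consider (P) on all subsets of a $\nu$-element set $V$, with the single constraint $|A|\le k$. Suppose an algorithm achieves (1.1) with probability at least $2/3$ on every instance, using at most $T$ evaluations of $f_0$.

(a) If $1\le k<\nu$ and $\varepsilon\le1/\nu$, then $T\ge\frac23\binom\nu k-1$.

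(b) If $\nu=2k$, $k$ is divisible by 4, and $\varepsilon<1/3$, then $T\ge\frac23e^{k/24}-1$.

(Proof) Let $Z$ be a uniformly random $k$-subset of $V$. In each case we give a submodular reference function $h$ and a submodular objective $h_Z$.

For (a), take

$$h(A)=|V\setminus A|+\min\{|A|,k\},\qquad h_Z(A)=h(A)-[A=Z].$$

The submodular inequality for $h$ has slack at least 1 at $Z$ and any set incomparable with $Z$. So $h_Z$ is submodular. Its minimum is $k$. Its value is $\nu-1$ at $Z$, and $\nu$ at every other feasible set.

For (b), take

$$h(A)=\min\{|V\setminus A|,k\},\qquad h_Z(A)=\min\{h(A),\,|Z\setminus A|+3k/4\}.$$

As a function of $V\setminus A$, the latter is the rank function of a truncated partition matroid. Its minimum is 0, and $h_Z(Z)=3k/4$, whereas $h=k$ on feasible sets.

If $h_Z(A)\ne h(A)$ in (b), then $|V\setminus A|>3k/4$ and $|Z\setminus A|<|V\setminus A|/3$. For fixed $A$ this has probability at most $e^{-k/24}$, by Hoeffding's inequality for sampling without replacement [6].

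In both cases a feasible set with $h_Z(A)=h(A)$ violates (1.1). Fix the random choices of the algorithm and run it on $h$. It can succeed on $h_Z$ only if $h_Z$ differs from $h$ at one of the queries or at the output of this run. A union bound over these $T+1$ sets gives both claims. Q.E.D.

By (a), no bound of the form $F(k)(n/\varepsilon)^{o(k)}$ is possible, whatever the function $F$. In particular, exact optimization is not fixed-parameter tractable in the oracle model.

By (b), exponential dependence on $k$ is necessary even for fixed $\varepsilon$. Dividing the constraint in (b) by $k$ shows also that the integrality assumption of Theorem 5.1 cannot simply be dropped.

## 6. Concluding Remarks

A convex set on which a convex function is large can be separated by one hyperplane from all points where the function is small. Theorem 4.5 is a counterpart for lattices, with a random sublattice as the separator and a success probability governed by the depth. Through it, the perturbation function of an integer-constrained submodular program can be approximated arbitrarily well at every point of small slack.

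The polynomial in the exponent of Theorem 5.1 has high degree, and we have not tried to reduce it. A large gap remains between it and Proposition 5.4. We also leave open whether the sampling in Lemma 3.4 can be made deterministic. The only other random choice, the record in Lemma 4.4, can be enumerated.

## References

[1] G. Birkhoff, "Rings of sets," *Duke Mathematical Journal* 3 (1937) 443–454.

[2] R. P. Dilworth, "A decomposition theorem for partially ordered sets," *Annals of Mathematics* 51 (1950) 161–166.

[3] J. Edmonds and R. Giles, "A min-max relation for submodular functions on graphs," *Annals of Discrete Mathematics* 1 (1977) 185–204.

[4] S. Fujishige, "The theory of semimodular programs," Discussion Paper No. 135 (Institute of Socio-Economic Planning, University of Tsukuba, 1982).

[5] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988), Chapters 6 and 10.

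[6] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association* 58 (1963) 13–30.

[7] T. Huynh, E. J. Kim, S. Oum, R. Sharma and M. Sokołowski, "Multiway partition is FPT for connectivity functions," arXiv:2608.10380 (2026).

[8] N. Kakimura and I. Schlotter, "Parameterized complexity of submodular minimization under uncertainty," in *Proceedings of SWAT 2024*, LIPIcs 294, 30:1–30:17.

[9] E. J. Kim, S. Kratsch, M. Pilipczuk and M. Wahlström, "Flow-augmentation I: Directed graphs," arXiv:2111.03450.

[10] S. Kratsch, S. Li, D. Marx, M. Pilipczuk and M. Wahlström, "Multi-budgeted directed cuts," arXiv:1810.06848.

[11] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art* (Springer, Berlin, 1983) pp. 235–257.

[12] R. Mizutani, "Minimizing submodular functions over hierarchical families," arXiv:2601.14805 (2026).

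[13] S. Oum and M. Sokołowski, "Polynomial-size encoding of all cuts of small value in integer-valued symmetric submodular functions," arXiv:2603.10710 (2026).

[14] M. Pilipczuk and M. Wahlström, "Directed multicut is W[1]-hard, even for four terminal pairs," *ACM Transactions on Computation Theory* 10 (2018), Article 13.

[15] Z. Svitkina and L. Fleischer, "Submodular approximation: Sampling-based algorithms and lower bounds," *SIAM Journal on Computing* 40 (2011) 1715–1737.
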